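\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{\theta^\star}
\newcommand{\tc}{\theta^\circ}

\title{Fast Rates for the Coverage of Autoregressive Linear Models
in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn an autoregressive linear model
of arbitrary dimension, when the loss is the coverage profile. The known
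dimension-free guarantees decay as $n^{-1/2}$, and we show that maximum
likelihood does no better. We give a polynomial-time estimator with rate
$n^{-1+o(1)}$. For a fixed feature norm and vocabulary, it reaches loss $\eps$
on sequences of length $H$ from $(H/\eps)^{1+o(1)}$ samples, and every
estimator needs $\Omega(H/\eps)$. The upper bound comes from a Newton method
with a high-order jackknife correction. When the probabilities of the sampled
sequences are also observed, we determine the minimax risk up to an absolute
constant.
\end{abstract}

\section{Introduction}

A pre-trained language model is often used by drawing $N$ responses and
keeping the best one. For this purpose the model need not reproduce the data
distribution. It only has to avoid underestimating the probability of a
response by a factor of more than about $N$. \citet{chen} call the frequency of
such underestimates the \emph{coverage profile}, and show that it governs the
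success of Best-of-$N$ sampling. How quickly can this frequency be driven to
zero as the amount of data grows?

The basic test case is the autoregressive linear model, in which each token is
drawn from a softmax over fixed features. In the overparameterized regime, the
norm of the parameter is bounded but its dimension is not. In this regime,
\citet{chen} analyze maximum likelihood, normalized stochastic gradient
descent, decoding with test-time training, and distillation from a teacher.
All of these guarantees decay as $n^{-1/2}$ at best.

Coverage ignores bounded errors in the likelihood ratio, so one may hope for
the rate $1/n$. \citet{chen} obtain that rate for Bernoulli models and finite
classes. However, their bounds for general classes involve covering numbers,
which here grow with the dimension, and searching over a cover takes
exponential time. This leaves open what the dimension-free rate is, and whether
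an efficient estimator can attain it.

We answer both questions up to a subpolynomial factor. The rate is
$n^{-1+o(1)}$, it is attained in polynomial time, and maximum likelihood needs
quadratically more samples.

\section{Notation and background}

A prompt $x$ is drawn from an unknown distribution $\rho$. A response
$y=(y_1,\dots,y_H)$ consists of $H$ tokens from a vocabulary of size at most
$V$, where $V\ge2$. We are given a feature map $\phi$ with values in $\R^d$ and
Euclidean norm $\|\phi\|\le B$, where $B\ge1$. For $\theta\in\R^d$, set
\[
 \pi_\theta(y\mid x)=\prod_{h=1}^H\pi_\theta(y_h\mid x,y_{<h}),\qquad
 \pi_\theta(a\mid x,y_{<h})\propto\exp\ip{\theta}{\phi(x,y_{<h},a)} .
\]
We observe $n$ independent samples $z=(x,y)$ with
$y\sim\pi_{\ts}(\cdot\mid x)$, for an unknown $\ts$ with $\|\ts\|\le1$. For
$N\ge2$, the coverage profile of a model $\pi$ is
\[
 \Cov_N(\pi)=\Pb_{z}\big(\pi_{\ts}(y\mid x)\ge N\,\pi(y\mid x)\big),
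\]
where $z$ is a fresh sample. It is non-increasing in $N$. The dimension-free
minimax risk is
\[
 \mathcal R_N(n)=\sup_{d,\phi}\ \inf_{\hat\pi}\ \sup_{\rho,\ts}\
 \E\,\Cov_N(\hat\pi),
\]
where $H,B,V$ are fixed and the estimator may output any conditional
distribution. We write $\mathcal R^{\mathrm{teach}}_N(n)$ for the same quantity
when each sample comes with the number $\pi_{\ts}(y\mid x)$, as in
distillation. Clearly $\mathcal R^{\mathrm{teach}}_N\le\mathcal R_N$.

Up to powers of $\log N$, the best dimension-free bounds of \citet{chen}, with
or without a teacher, have the form
\begin{equation}\label{eq:old}
 \E\,\Cov_N(\hat\pi)\lesssim\sqrt{\sigma_\star^2/n}+B^2/n .
\end{equation}
Here $\sigma_\star^2=O(HB^2)$ is the expected sum of the token-level feature
variances. In the worst case, \eqref{eq:old} asks for $HB^2/\eps^2$ samples to
reach loss $\eps$. We refer to that paper for the wider literature on coverage.

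For a sample $z$, let $\phi_{h,a}=\phi(x,y_{<h},a)$ and
$\pi_{\theta,h}=\pi_\theta(\cdot\mid x,y_{<h})$. Put
\[
 \ell_z(\theta)=-\log\pi_\theta(y\mid x),\qquad L(\theta)=\E\,\ell_z(\theta),
 \qquad |u|_z=\max_{h,a}|\ip{u}{\phi_{h,a}}|\le B\|u\| .
\]
For a batch $S$ of samples, $\ell_S$ is the average of the $\ell_z$, and
$|u|_S=\max_{z\in S}|u|_z$. We have
\[
 \nabla\ell_z(\theta)=\sum_h\big(\E_{a\sim\pi_{\theta,h}}\phi_{h,a}
 -\phi_{h,y_h}\big),\qquad
 u^\top\nabla^2\ell_z(\theta)u=\sum_h\operatorname{Var}_{a\sim\pi_{\theta,h}}
 \ip{u}{\phi_{h,a}} .
\]
Thus $\|\nabla\ell_z\|\le2HB$ and $\operatorname{tr}\nabla^2\ell_z\le HB^2$.
Moving from $\theta$ to $\theta+u$ changes each token probability by a factor
of at most $e^{2|u|_z}$. This gives the usual stability of the Hessian
\citep{bach},
\begin{equation}\label{eq:stable}
 e^{-2|u|_S}\nabla^2\ell_S(\theta)\preceq\nabla^2\ell_S(\theta+u)
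 \preceq e^{2|u|_S}\nabla^2\ell_S(\theta).
\end{equation}
The excess loss $L(\theta)-L(\ts)=\E\sum_h\KL(\pi_{\ts,h}\|\pi_{\theta,h})$ is
the sequence-level Kullback--Leibler divergence. For mutually absolutely
continuous laws $\nu,\nu'$ and $X=\log(d\nu/d\nu')$, Markov's inequality applied to
$X-1+e^{-X}\ge0$ gives
\begin{equation}\label{eq:markov}
 \nu(X\ge a)\le\frac{\KL(\nu\|\nu')}{a-1+e^{-a}},\qquad a>0 .
\end{equation}
We write $\|u\|_A^2=u^\top Au$. The letters $c,C$ denote positive absolute
constants that may change between occurrences.

\section{Main contributions}

We state the upper bounds first, and then the lower bounds that they meet.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$ and $Q=16HB/\eps$. There is an estimator
$\hat\theta\in\R^d$ that uses
\[
 n\le\frac{HB^5\log^3V}{\eps}\,\exp\Big(C\sqrt{\log Q\,\log\log Q}\Big)
\]
samples and satisfies $\E\,\Cov_N(\pi_{\hat\theta})\le\eps$ for all $N\ge2$ and
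all $d,\phi,\rho,\ts$. It performs $\mathrm{poly}(n,d,H,V)$ arithmetic
operations, exponentiations and evaluations of $\phi$.
\end{theorem}

The estimator has an order $K\ge2$, a batch size $m$, and weights
$\beta_1<\dots<\beta_T$, all specified in Section~\ref{sec:main}. For vectors
$\theta^{(1)},\dots,\theta^{(K)}$ and a nonempty set $J\subseteq[K]$, let
$\bar\theta_J$ be the average over $J$, and let
$\bar\theta=\bar\theta_{[K]}$. The generalized jackknife \citep{schucany} of
the gradient is
\[
 g_S(\theta^{(1)},\dots,\theta^{(K)})
 =\sum_{\emptyset\ne J\subseteq[K]}c_J\,\nabla\ell_S(\bar\theta_J),\qquad
 c_J=(-1)^{K-|J|}\frac{|J|^K}{K!}.
\]
We maintain one iterate $\theta_{t,v}$ for each word $v\in[K]^K$, with
$\theta_{t,v}=0$ for $t\le0$. Fix any word $v^*$. Round $t=1,\dots,T$ has two
steps.
\begin{enumerate}
\item Draw a fresh batch $S_t$ and set
$P_t=\big(I+\beta_t\nabla^2\ell_{S_t}(\theta_{t-K,v^*})\big)^{-1}$.
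\item For each $v$, draw a fresh batch $S_{t,v}$. The \emph{parents} of $(t,v)$
are $\theta^{(j)}=\theta_{t-1,(j,v_1,\dots,v_{K-1})}$, $j\in[K]$. Set
\begin{equation}\label{eq:update}
 \theta_{t,v}=\bar\theta-P_t\Big(\beta_t\,
 g_{S_{t,v}}(\theta^{(1)},\dots,\theta^{(K)})+\bar\theta\Big).
\end{equation}
\end{enumerate}
The output is $\hat\theta=\theta_{T,v^*}$. It may lie outside the unit ball.

\begin{proof}[Proof sketch]
The iterates follow the minimizers of $\beta L(\theta)+\|\theta\|^2/2$ by
Newton steps, a scheme due to \citet{marteau}. At $\beta=1/\eps$ the minimizer
has excess loss at most $\eps/2$. With only about $1/\eps$ samples, the
sampling error around it is large in norm. It suffices, however, that this
error be small in each \emph{fixed direction} with high probability. It then
changes the likelihood ratio of a fresh sample by a bounded factor, and enters
the risk only through a tail probability. \citet{ueno} use a tolerance for
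bounded ratios in this way for smoothed estimators on a finite alphabet.

The difficulty is that the softmax turns an error $\xi$ into quadratic and
higher terms in $\xi$, and these need not be small in every fixed direction.
The jackknife replaces powers of one error by products of errors of distinct
parents, which are harmless if the parents are independent. Products of
independent estimates serve the same purpose in functional estimation
\citep{koltchinskii}; see also \citet{lin} for the jackknife of $Z$-estimators.
Exact independence over $T$ rounds would need $K^T$ iterates. Our indexing only
keeps ancestries disjoint for $K$ generations, and we show that the Newton
steps erase the influence of older ones. The full proof is in
Section~\ref{sec:main}.
\end{proof}

With a teacher, the learner can see which samples it fails to cover. A much
simpler method then applies.

\begin{theorem}\label{thm:teacher}
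For all $n\ge1$ and $N\ge2$, a polynomial-time estimator attains
\[
 \mathcal R_N^{\mathrm{teach}}(n)\le\frac{4HB^2}{n\log^2N}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
We use the test-time training decoder of \citet{chen}, but keep its updates
only on uncovered samples. The perceptron argument \citep{novikoff} bounds the
number of these samples. See Section~\ref{sec:teacher}.
\end{proof}

\subsection{Lower Bounds}

The first lower bound applies to every estimator. The second concerns maximum
likelihood, that is, next-token prediction.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $N\ge2$, $H\ge11\log N$ and $HB^2\ge1000\log^2N$. Then
\[
 \mathcal R_N(n)\ge\mathcal R^{\mathrm{teach}}_N(n)
 \ge c\min\Big\{1,\frac{HB^2}{n\log^2N}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:mle}
For every $n\ge8$ there is an instance with $H=V=2$ and $B=1$ on which any
maximizer $\hat\theta$ of the likelihood over the unit ball satisfies
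$\E\,\Cov_2(\pi_{\hat\theta})\ge1/(320\sqrt n)$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $B$, $V$ and $N\ge2$. Let $H\ge1000\log^2N$ and $\eps<c$. The least $n$
with $\mathcal R_N(n)\le\eps$ is $(H/\eps)^{1+o(1)}$ as $H/\eps\to\infty$. The
same holds if only polynomial-time estimators are allowed.
\end{corollary}

\begin{proof}[Proof sketch]
For Theorem~\ref{thm:lower}, a unit vector can hide order $\log N$ random bits
behind each of order $HB^2/\log^2N$ rare prompts, and an unseen prompt cannot
be covered. For Theorem~\ref{thm:mle}, maximum likelihood spends its norm on
fitting noise and neglects a prompt of frequency $n^{-1/2}$. The details are in
Sections~\ref{sec:lower} and~\ref{sec:mle}. The corollary combines
Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

\begin{remark}
The bound \eqref{eq:old} adapts to $\sigma_\star^2$, whereas ours are stated in
terms of $H$. It can therefore be the better bound at moderate accuracy, when
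most tokens are nearly deterministic. For fixed $H,B,V$ and $\sigma_\star>0$,
Theorem~\ref{thm:main} improves the sample size from $\eps^{-2}$ to
$\eps^{-1-o(1)}$.
\end{remark}

\begin{remark}[Tightness]
With a teacher, Theorems~\ref{thm:teacher} and~\ref{thm:lower} agree up to an
absolute constant in the range of the latter. Without one, we determine the
exponents of $\eps$ and $H$, but not the dependence on $B$ or $N$. We do not
know whether the subpolynomial factor or the factor $\log^3V$ can be removed.
The constants in Theorem~\ref{thm:main} are large, and the estimator is not
meant to be practical.
\end{remark}

\section{Proofs}

We prove the four theorems in the order in which they were stated.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We show that $\E\,\Cov_2(\pi_{\hat\theta})\le26\eps$. Replacing $\eps$ by
$\eps/26$ then gives the theorem. Set
\begin{gather*}
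 K=\Big\lceil\sqrt{\log Q/\log\log Q}\,\Big\rceil,\qquad
 \delta=10^{-3}Q^{-12/K},\qquad \kappa=300\delta,\qquad r=\delta/B,\\
 \alpha=\frac r{16K},\qquad
 T=\Big\lceil\frac1\alpha\log\frac{Q^2}{r\eps}\Big\rceil,\qquad
 \beta_t=\frac{e^{-\alpha(T-t)}}{\eps},\\
 p=C_1\log(QV),\qquad
 m=\Big\lceil\frac{C_0HB^4p^3}{\eps\delta^2}\Big\rceil .
\end{gather*}
Here $C_0$ is a large absolute constant, and $C_1$ is chosen after it. The
number of samples is $n=T(K^K+1)m$. Both $K^K$ and $1/\delta$ are at most
$\exp(C\sqrt{\log Q\log\log Q})$, so $n$ obeys the stated bound. Each sample is
used for one Hessian or for at most $2^K\le n$ gradients, which gives the
running time.

Since $K\ge2$, we have $\kappa^K\le90\delta Q^{-6}$. Since $n\le Q^Cp^3$, we
may take $C_1$ large enough for the last of the following inequalities:
\begin{equation}\label{eq:params}
 \kappa\le\tfrac12,\qquad \kappa^K\le\frac r{200Q^2},\qquad
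 \beta_0\le\frac r{Q^2},\qquad 2n^3Q^2Ve^{-p}\le\eps .
\end{equation}
In particular, $p\ge\max\{2,\log m\}$. We need three lemmas, the first of which
collects known inequalities.

\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item[(a)] \citep{jsz} For i.i.d.\ centered real variables and $p\ge2$,
\[
 \Big\|\sum_{i\le m}X_i\Big\|_{L_p}\le
 Cp\big(\sqrt m\,\|X_1\|_{L_2}+m^{1/p}\|X_1\|_{L_p}\big).
\]
\item[(b)] \citep[Theorems~3.4 and~3.5]{pinelis} A sum $M$ of $H$ martingale
differences in $\R^d$, each of norm at most $a$, satisfies
$\Pb(\|M\|\ge s)\le2e^{-s^2/(2Ha^2)}$. For i.i.d.\ vectors with $\|X_i\|\le a$
and $\E\|X_i\|^2\le\sigma^2$, with probability at least $1-2e^{-p}$,
\[
 \Big\|\frac1m\sum_{i\le m}X_i-\E X_1\Big\|
 \le C\big(\sigma\sqrt{p/m}+ap/m\big).
\]
\item[(c)] \citep[Theorem~7.7.1]{tropp} Let $Y_i\succeq0$ be i.i.d.\ matrices
with $\operatorname{tr}Y_i\le\Lambda$ and $\E Y_i\preceq I$. If $\delta\le1$ and
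$m\delta^2\ge8\Lambda$, then
\[
 \Pb\Big(\Big\|\frac1m\sum_{i\le m}Y_i-\E Y_1\Big\|>\delta\Big)
 \le8(\Lambda+1)e^{-m\delta^2/(5\Lambda)} .
\]
\end{enumerate}
\end{lemma}

Part (c) is the cited theorem applied to $\pm(Y_i-\E Y_i)$, with the variance
bound $m\Lambda(\E Y_1+uu^\top)$ for any unit vector $u$.

The next lemma says that the jackknifed gradient is almost affine in each
parent.

\begin{lemma}\label{lem:jack}
Fix a batch $S$ and a point $\theta$, and let $\Sigma=\nabla^2\ell_S(\theta)$.
There is a map $b(u_1,\dots,u_K)$, affine in each argument, with
$b(0)=\nabla\ell_S(\theta)$ and the following properties. Let $M_j$ be its
Jacobian in $u_j$, which does not depend on $u_j$. If
$\max_j|u_j|_S\le\tau\le1/22$, then for all $w,u\in\R^d$,
\begin{align}
 |\ip{w}{g_S(\theta+u_1,\dots,\theta+u_K)-b(u_1,\dots,u_K)}|
 &\le8(66\tau)^K\|w\|_\Sigma\max_j\|u_j\|_\Sigma,\label{eq:rem}\\
 |\ip{w}{(KM_j-\Sigma)u}|&\le88\tau\,\|w\|_\Sigma\|u\|_\Sigma.\label{eq:jac}
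\end{align}
\end{lemma}

\begin{proof}
Let $\zeta\in\mathbb C^d$ with $|\zeta|_S\le1/4$. Consider one token position.
Write $\pi_a=\pi_{\theta,h}(a)$ and $\zeta_a=\zeta^\top\phi_{h,a}$, and define
$w_a,u_a$ likewise. The number $Z=\sum_a\pi_ae^{\zeta_a}$ satisfies
$|Z|\ge2-e^{1/4}$, so $\nabla\ell_S$ extends holomorphically to a neighborhood
of $\theta+\zeta$. This position contributes
\[
 \frac12\sum_{a,a'}\pi_a\pi_{a'}\frac{e^{\zeta_a+\zeta_{a'}}}{Z^2}
 (w_a-w_{a'})(u_a-u_{a'})
\]
to $w^\top\nabla^2\ell_z(\theta+\zeta)u$. The ratio in the sum has modulus at
most $4$. By Cauchy--Schwarz,
$|w^\top\nabla^2\ell_S(\theta+\zeta)u|\le4\|w\|_\Sigma\|u\|_\Sigma$.

Let $\Gamma_k=D^k(\nabla\ell_S)(\theta)/k!$, a symmetric $k$-linear map. For
$k\ge2$, apply Cauchy's estimate in the directions $u_2,\dots,u_k$, with radii
$1/(4(k-1)|u_j|_S)$. Using $(4i)^i\le11^i\,i!$, we get
\begin{equation}\label{eq:cauchy}
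 |\ip{w}{\Gamma_k[u,u_2,\dots,u_k]}|\le\frac4k\,11^{k-1}
 \|w\|_\Sigma\|u\|_\Sigma\prod_{j=2}^k|u_j|_S .
\end{equation}
Let $F(u)=\sum_{k=0}^K\Gamma_k[u,\dots,u]$ be the Taylor polynomial. Summing
\eqref{eq:cauchy} over $k>K$ shows that
$|\ip{w}{\nabla\ell_S(\theta+u)-F(u)}|\le8(11\tau)^K\|w\|_\Sigma\|u\|_\Sigma$
whenever $|u|_S\le\tau$. Define
\[
 b(u_1,\dots,u_K)=\sum_{k=0}^K\binom Kk^{-1}
 \sum_{|J|=k}\Gamma_k[(u_j)_{j\in J}].
\]
This is the symmetric $K$-linear map associated with the homogeneous polynomial
$(s,u)\mapsto s^KF(u/s)$, evaluated at $(1,u_1),\dots,(1,u_K)$. The
polarization identity therefore gives
$b=\sum_{J\ne\emptyset}c_JF(\bar u_J)$. As $\sum_J|c_J|\le(2e)^K\le6^K$, this
proves \eqref{eq:rem}.

A fraction $k/K$ of the sets of size $k$ contains $j$. Thus the term $k=1$
contributes $\Sigma$ to $KM_j$. By \eqref{eq:cauchy}, the other terms
contribute at most $4\sum_{k\ge2}(11\tau)^{k-1}\le88\tau$ times
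$\|w\|_\Sigma\|u\|_\Sigma$. This proves \eqref{eq:jac}.
\end{proof}

The last lemma describes the regularization path. It also splits the gradient
into a part controlled by the Hessian and a part that is small in norm.

\begin{lemma}\label{lem:path}
For $\beta>0$, let $\theta_\beta$ minimize $\beta L(\theta)+\|\theta\|^2/2$.
Then
\[
 \|\theta_\beta\|\le\min\{1,2\beta HB\},\qquad
 L(\theta_\beta)-L(\ts)\le\frac1{2\beta},\qquad
 \|\theta_\beta-\theta_{\beta'}\|\le\Big|\log\frac\beta{\beta'}\Big| .
\]
Moreover, $\nabla\ell_z(\theta_\beta)=G_z+R_z$, where $G_z$ is a sum of $H$
martingale differences of norm at most $4B$, and
\[
 \E\,G_zG_z^\top\preceq2\nabla^2L(\theta_\beta),\quad
 \E R_z=-\frac{\theta_\beta}{\beta},\quad
 \E\|R_z\|^2\le\frac{CHB^2}\beta,\quad \|R_z\|\le6HB .
\]
\end{lemma}

\begin{proof}
Comparing the objective with its value at $\ts$, which minimizes $L$, gives
$\|\theta_\beta\|\le1$ and the bound on the excess loss. The optimality
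condition is $\theta_\beta=-\beta\nabla L(\theta_\beta)$, whence
$\|\theta_\beta\|\le2\beta HB$. Differentiating it gives
$d\theta_\beta/d\beta=\beta^{-1}(I+\beta\nabla^2L(\theta_\beta))^{-1}\theta_\beta$,
which has norm at most $1/\beta$.

Write $q_h=\pi_{\ts,h}$ and $\pi_h=\pi_{\theta_\beta,h}$. Let
$f_h(a)=\E_{\pi_h}\phi_{h,\cdot}-\phi_{h,a}$ and
$U_h=\{a:q_h(a)\le2\pi_h(a)\}$. Define
\[
 G_z=\sum_h\big((f_h\mathbf 1_{U_h})(y_h)-\E_{q_h}f_h\mathbf 1_{U_h}\big).
\]
Since $q_h\le2\pi_h$ on $U_h$, the conditional covariance of the $h$th term is
at most $2\E_{\pi_h}f_hf_h^\top$. This gives the claims on $G_z$, and also the
mean and the range of $R_z=\nabla\ell_z(\theta_\beta)-G_z$. Explicitly,
\[
 R_z=\sum_h\big((f_h\mathbf 1_{U_h^c})(y_h)-\E_{q_h}f_h\mathbf 1_{U_h^c}\big)
 +\sum_h\E_{q_h}f_h .
\]
By \eqref{eq:markov}, $q_h(U_h^c)\le6\,\KL(q_h\|\pi_h)$. So the first sum,
which is a martingale, has second moment at most
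$24B^2(L(\theta_\beta)-L(\ts))$. Pinsker's inequality gives
$\|\E_{q_h}f_h\|^2\le2B^2\KL(q_h\|\pi_h)$. So the second sum has second moment
at most $2HB^2(L(\theta_\beta)-L(\ts))$.
\end{proof}

\paragraph{Step 1: an auxiliary noise process.}
Fix $t\in[T]$ and put
\[
 t_0=\max\{t-K,0\},\qquad \tc=\theta_{\beta_t},\qquad
 A=A_t=I+\beta_t\nabla^2L(\tc).
\]
These are deterministic, and $\|u\|\le\|u\|_A\le Q\|u\|$. For a matrix $W$,
$\|W\|_A$ is the operator norm induced by $\|\cdot\|_A$. Let $G_S,R_S$ be the
batch averages of the vectors in Lemma~\ref{lem:path}, with $\beta=\beta_t$.

Consider a pair $(s,v)$ with $t_0<s\le t$, and write $S=S_{s,v}$. Let $b$ be
the map of Lemma~\ref{lem:jack} for $S$ and $\tc$. Define
\[
 \Psi(u_1,\dots,u_K)=\bar u-P_s\big(\beta_s(b(u_1,\dots,u_K)-b(0))+\bar u\big).
\]
Then $\Psi(0)=0$, and $\Psi$ is affine in each $u_j$, with Jacobian
\[
 W_j(u_1,\dots,u_K)=\tfrac1K\big(I-P_s(I+\beta_sKM_j)\big).
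\]
If the parents of $(s,v)$ are $\tc+e_1,\dots,\tc+e_K$, then \eqref{eq:update}
reads
\begin{equation}\label{eq:actual}
 \theta_{s,v}-\tc=\Psi(e)-\beta_sP_sG_S-P_s(\beta_sR_S+\tc)-\beta_sP_sD,
\end{equation}
where $D=g_S(\tc+e_1,\dots,\tc+e_K)-b(e)$.

The auxiliary process keeps a truncated form of the first two terms, and starts
from zero at time $t_0$. Set $\xi^t_{t_0,v}=0$. If $\xi_1,\dots,\xi_K$ are its
values at the parents of $(s,v)$, set
\begin{equation}\label{eq:ideal}
 \xi^t_{s,v}=\sum_{j=1}^KW_j^\flat\xi_j-\beta_sP_s^\flat G_S .
\end{equation}
Here $W_j^\flat$ equals $W_j(\xi_1,\dots,\xi_{j-1},0,\dots,0)$ if this matrix
has $A$-norm at most $\kappa/K$, and is zero otherwise. Similarly, $P_s^\flat$
equals $P_s$ if $\|A^{1/2}P_sA^{1/2}\|\le2$, and is zero otherwise. When no
truncation occurs, the sum in \eqref{eq:ideal} telescopes to
$\Psi(\xi_1,\dots,\xi_K)$.

The vector $\xi^t_{s,v}$ depends only on the batches of rounds up to $s$. We
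have $\|\xi^t_{s,v}\|_A\le\kappa\max_j\|\xi_j\|_A+8HB/\eps$, so it always
satisfies
\begin{equation}\label{eq:crude}
 \|\xi^t_{s,v}\|\le\|\xi^t_{s,v}\|_A\le Q .
\end{equation}
We claim that it is much smaller in any fixed direction $w$:
\begin{equation}\label{eq:direction}
 \Pb\Big(|\ip{w}{\xi^t_{s,v}}|>\frac{\delta\|w\|}{B\sqrt{Hp}}\Big)\le e^{-p}.
\end{equation}

To prove this, condition on all batches of rounds up to $t_0$ and on the
Hessian batches $S_1,\dots,S_t$. For $s\le t$ we have $s-K\le t_0$, so the
matrices $P_s$ are now fixed. Consider the $j$th parent of $(s,v)$ and its
ancestors. At time $s-i>t_0$, all of these have $j$ as their $i$th letter.
Hence $\xi_1,\dots,\xi_K$ depend on disjoint sets of the remaining batches, and
$\xi_1,\dots,\xi_K,S$ are conditionally independent. In particular,
\emph{$W_j^\flat$ is conditionally independent of $\xi_j$}.

Under the conditional law, let
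$\omega(\xi)=\sup\{\|\ip w\xi\|_{L_p}:\|w\|_{A^{-1}}\le1\}$. Independence gives
$\omega(W_j^\flat\xi_j)\le(\kappa/K)\,\omega(\xi_j)$. Therefore
\[
 \omega(\xi^t_{s,v})\le\kappa\max_j\omega(\xi_j)
 +2\beta_t\sup_{\|u\|_A\le1}\|\ip u{G_S}\|_{L_p}.
\]
Let $\|u\|_A\le1$. By Lemma~\ref{lem:path}, $\ip u{G_z}$ is centered with
variance at most $2/\beta_t$. Integrating the tail bound in
Lemma~\ref{lem:conc}(b) shows that its $L_p$ norm is at most $CB\sqrt{Hp}$.
Since $m^{1/p}\le e$ and $\beta_t\le1/\eps$, Lemma~\ref{lem:conc}(a) gives
\[
 \beta_t\|\ip u{G_S}\|_{L_p}
 \le Cp\Big(\sqrt{\frac{\beta_t}m}+\frac{\beta_tB\sqrt{Hp}}m\Big)
 \le\frac{Cp}{\sqrt{\eps m}} .
\]
By induction on $s$, $\omega(\xi^t_{s,v})\le Cp/\sqrt{\eps m}$. For large $C_0$
this is at most $\delta/(3B\sqrt{Hp})$. Markov's inequality and
$\|w\|_{A^{-1}}\le\|w\|$ now give \eqref{eq:direction}.

\paragraph{Step 2: a good event.}
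Let $\mathcal E$ be the event that the following statements hold for every
$t\in[T]$, with $A,\tc,R_S$ as defined for that $t$.
\begin{enumerate}
\item[(E1)] $(1-\delta)A\preceq I+\beta_t\nabla^2\ell_S(\tc)\preceq(1+\delta)A$
for every batch $S$.
\item[(E2)] $\|\beta_tR_S+\tc\|\le r/16$ for every batch $S$.
\item[(E3)] $|\xi^t_{s,v}|_S\le\delta$ for all $s,v$ and every batch $S$ drawn
after round $s$.
\end{enumerate}
For (E1), apply Lemma~\ref{lem:conc}(c) to
$\beta_tA^{-1/2}\nabla^2\ell_z(\tc)A^{-1/2}$, with $\Lambda=HB^2/\eps$. Each
pair $(t,S)$ fails with probability at most $8(\Lambda+1)e^{-p}$. For (E2),
Lemmas~\ref{lem:conc}(b) and~\ref{lem:path} show that, except with probability
$2e^{-p}$,
\[
 \|\beta_tR_S+\tc\|\le
 C\Big(B\sqrt{\frac{Hp}{\eps m}}+\frac{HBp}{\eps m}\Big)\le\frac r{16},
\]
provided $C_0$ is large. For (E3), the features of $S$ are independent of
$\xi^t_{s,v}$, so \eqref{eq:direction} applies to each of them. There are at
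most $n^2$ pairs $(t,S)$, at most $n^2$ triples $(t,s,v)$ with $s\ge1$, and at
most $nHV$ features. By \eqref{eq:params}, $\Pb(\mathcal E^c)\le\eps$.

\paragraph{Step 3: the iterates track the auxiliary process.}
We show by induction on $t$ that, on $\mathcal E$,
\begin{equation}\label{eq:track}
 \|\theta_{t,v}-\theta_{\beta_t}-\xi^t_{t,v}\|_{A_t}\le r
 \qquad\text{for all }v .
\end{equation}
Fix $t$, assume \eqref{eq:track} at all earlier positive times, and use the
notation of Step~1. If $t\le2K$, then $\beta_t\le2\beta_0$, and
Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:start}
 \|\tc\|_A\le2QHB\beta_t\le r/4 .
\end{equation}
Next, let $t-2K\le s<t$, and let $S$ be a batch drawn after round $s$. Then
\begin{equation}\label{eq:local}
 |\theta_{s,v}-\tc|_S\le3\delta,\qquad\|\theta_{s,v}-\tc\|_A\le2Q^2 .
\end{equation}
For $s\le0$ this follows from \eqref{eq:start}. For $s\ge1$, we have
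$\|\theta_{\beta_s}-\tc\|\le2K\alpha\le r$. By the induction hypothesis,
$\theta_{s,v}-\tc$ is then within Euclidean distance $2r$ of $\xi^s_{s,v}$.
Now (E3) and \eqref{eq:crude} give \eqref{eq:local}.

Take $t_0<s\le t$ and $S=S_{s,v}$. Note that $1-r/16\le\beta_s/\beta_t\le1$.
We apply \eqref{eq:local} to $\theta_{s-K,v^*}$ and the batch $S_s$. Together
with \eqref{eq:stable} and (E1), this gives
\[
 e^{-6\delta}(1-\delta)^2A\preceq P_s^{-1}\preceq e^{6\delta}(1+\delta)A,
 \qquad\text{so}\qquad\|A^{1/2}P_sA^{1/2}-I\|\le9\delta .
\]
Also, $I+\beta_s\nabla^2\ell_S(\tc)$ lies between $(1-2\delta)A$ and
$(1+\delta)A$. Hence $\|I-P_s(I+\beta_s\nabla^2\ell_S(\tc))\|_A\le12\delta$.
Whenever $\max_i|u_i|_S\le3\delta$, inequality \eqref{eq:jac} now gives
\begin{equation}\label{eq:contract}
 K\|W_j(u_1,\dots,u_K)\|_A\le12\delta+264\delta(1+\delta)(1+9\delta)\le\kappa .
\end{equation}
By (E3), it follows that no truncation occurs in \eqref{eq:ideal}.

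Let $\Delta_s=\max_v\|\theta_{s,v}-\tc-\xi^t_{s,v}\|_A$. Subtracting
\eqref{eq:ideal} from \eqref{eq:actual} leaves three terms.
\begin{itemize}
\item We change the arguments of $\Psi$ one at a time. By \eqref{eq:local},
(E3) and \eqref{eq:contract}, $\|\Psi(e)-\Psi(\xi)\|_A\le\kappa\Delta_{s-1}$.
\item By (E2), $\|\beta_sR_S+\tc\|\le r/16+(1-\beta_s/\beta_t)\le r/8$.
Therefore $\|P_s(\beta_sR_S+\tc)\|_A\le r/4$.
\item By \eqref{eq:rem}, \eqref{eq:local} and \eqref{eq:params},
$\|\beta_sP_sD\|_A\le9\kappa^K\cdot2Q^2\le r/8$.
\end{itemize}
Thus $\Delta_s\le\kappa\Delta_{s-1}+3r/8$, and so
$\Delta_t\le\kappa^{t-t_0}\Delta_{t_0}+3r/4$. If $t\le K$, then
$\Delta_{t_0}=\|\tc\|_A\le r/4$. If $t>K$, then
$\kappa^K\Delta_{t_0}\le2Q^2\kappa^K\le r/4$. In both cases \eqref{eq:track}
follows.

\paragraph{Step 4: coverage.}
Take $t=T$, so that $\beta_t=1/\eps$. Put $\xi=\xi^T_{T,v^*}$ and
$\theta'=\hat\theta-\xi$. On $\mathcal E$ we have $\|\theta'-\tc\|_A\le r$.
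Since $\|\nabla L(\tc)\|\le\eps$, Taylor's formula and \eqref{eq:stable} give
\begin{equation}\label{eq:kl}
 L(\theta')-L(\ts)\le\eps/2+\eps r+\eps r^2\le\eps .
\end{equation}
Let $z$ be a fresh sample. At every point,
$\xi^\top\nabla^2\ell_z\,\xi\le H|\xi|_z^2$. By Pinsker's inequality,
\[
 \ip{\nabla\ell_z(\theta')-\nabla\ell_z(\ts)}{\xi}
 \le|\xi|_z\sum_h\|\pi_{\theta',h}-\pi_{\ts,h}\|_1
 \le\frac H2|\xi|_z^2+\sum_h\KL(\pi_{\ts,h}\|\pi_{\theta',h}).
\]
Expanding $\ell_z(\theta'+\xi)$ around $\theta'$, we obtain
\[
 \log\frac{\pi_{\ts}(y\mid x)}{\pi_{\hat\theta}(y\mid x)}
 \le\log\frac{\pi_{\ts}(y\mid x)}{\pi_{\theta'}(y\mid x)}
 +\sum_h\KL(\pi_{\ts,h}\|\pi_{\theta',h})
 +\ip{\nabla\ell_z(\ts)}{\xi}+H|\xi|_z^2 .
\]
Condition on training data in $\mathcal E$. By \eqref{eq:markov} and
\eqref{eq:kl}, the first term exceeds $1/3$ with probability at most $21\eps$.
By Markov's inequality, the second does so with probability at most $3\eps$.

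We bound the last two terms without conditioning. The vector
$\nabla\ell_z(\ts)$ is a sum of $H$ martingale differences of norm at most
$2B$. Its norm is thus at most $3B\sqrt{Hp}$, except with probability
$2e^{-p}$. As $z$ is independent of $\xi$, we may apply \eqref{eq:direction} to
this vector and to the features of $z$. The last two terms then add up to at
most $3\delta+\delta^2\le0.004$, except with probability
$(HV+3)e^{-p}\le\eps$. Since $2/3+0.004<\log2$,
\[
 \E\,\Cov_2(\pi_{\hat\theta})\le\Pb(\mathcal E^c)+21\eps+3\eps+\eps\le26\eps .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:teacher}}\label{sec:teacher}

Let $\eta=\log N/(4HB^2)$. For $\theta\in\R^d$, define a model $q_\theta$ as
follows. Start from $w_1=\theta$. At position $h$, generate $y_h$ from
$\pi_{w_h}(\cdot\mid x,y_{<h})$, and set
\[
 w_{h+1}=w_h+\eta\,\nabla_w\log\pi_w(y_h\mid x,y_{<h})\big|_{w=w_h}.
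\]
For any given $(x,y)$, the same recursion computes $q_\theta(y\mid x)$. Each
token loss is convex, with gradient of norm at most $2B$. Expanding
$\|w_{h+1}-\ts\|^2$ and summing over $h$ therefore gives
\[
 \|w_{H+1}-\ts\|^2\le\|\theta-\ts\|^2
 -2\eta\log\frac{\pi_{\ts}(y\mid x)}{q_\theta(y\mid x)}+4\eta^2HB^2 .
\]
Start from $\theta_1=0$. If the $i$th sample satisfies
$\pi_{\ts}(y\mid x)\ge Nq_{\theta_i}(y\mid x)$, set $\theta_{i+1}=w_{H+1}$.
Otherwise keep $\theta_{i+1}=\theta_i$. Each update lowers the squared distance
to $\ts$ by at least $\log^2N/(4HB^2)$, so there are at most $4HB^2/\log^2N$
updates. The expected number of updates equals
$\sum_{i\le n}\E\,\Cov_N(q_{\theta_i})$. It remains to output $q_{\theta_i}$
for a uniformly random $i\in[n]$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $k=\lceil3\log(4N)\rceil\le11\log N$, and set
\[
 s=\lfloor H/k\rfloor,\qquad a=\frac2{B\sqrt s},\qquad
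 M=\Big\lfloor\frac{HB^2}{8k^2}\Big\rfloor .
\]
The assumptions give $s,M\ge1$, and hence $s\ge H/(2k)$ and
$M\ge HB^2/(16k^2)$.

The vocabulary is $\{\pm1\}$. Each of the prompts $1,\dots,M$ has probability
$\rho_0=\min\{1/M,1/(2n)\}$. The remaining mass is on a prompt whose features
are all zero. For prompt $i$, divide the first $ks$ positions into $k$ blocks
of length $s$. In block $j$ the feature is $By_he_{ij}$, where the $e_{ij}$ are
orthonormal. Any further positions have feature zero. Put
$\ts=a\sum_{i,j}\chi_{ij}e_{ij}$, with independent uniform signs $\chi_{ij}$.
Then $\|\ts\|^2=Mka^2\le1$.

Fix a prompt $i$, and let $\pi_\chi$ be its response distribution under the
signs $\chi\in\{\pm1\}^k$. The Bhattacharyya coefficient between the two
possible laws of one block is
$\cosh(aB)^{-s}\le(1+sa^2B^2/2)^{-1}=1/3$. Let $\chi'$ be an independent copy
of $\chi$. For any distribution $q$ that does not depend on $\chi$, the Markov
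and Cauchy--Schwarz inequalities give
\begin{align*}
 \E_\chi\Pb_{y\sim\pi_\chi}\big(\pi_\chi(y)<Nq(y)\big)
 &\le\sqrt N\sum_y\sqrt{q(y)}\;\E_\chi\sqrt{\pi_\chi(y)}\\
 &\le\sqrt N\Big(\E_{\chi,\chi'}\sum_y
 \sqrt{\pi_\chi(y)\pi_{\chi'}(y)}\Big)^{1/2}
 \le\sqrt N\,(2/3)^{k/2}\le\frac12 .
\end{align*}
With probability at least $1/2$, prompt $i$ is absent from the sample. In that
case the data, including the teacher's probabilities, are independent of its
signs. Summing over $i$, every estimator has average risk at least
$M\rho_0/4=\frac14\min\{1,M/(2n)\}$. \qed

\subsection{Proof of Theorem~\ref{thm:mle}}\label{sec:mle}

The vocabulary is $\{\pm1\}$, and $e_0,\dots,e_{2n^2}$ is the standard basis.
Prompt $0$ has probability $\rho_0=1/(120\sqrt n)$, and has feature $y_he_0$ at
both positions. The prompts $i=1,\dots,2n^2$ share the remaining mass equally.
Prompt $i$ has feature $y_1e_i$ at the first position and zero at the second.
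Let $\ts=e_0$.

By Markov's inequality, prompt $0$ occurs more than $\sqrt n/30$ times with
probability at most $1/4$. Some other prompt occurs twice with probability at
most $1/4$. Suppose that neither event happens.

At a maximizer over the unit ball, the gradient of the total log-likelihood
equals $\lambda\hat\theta$ for some $\lambda\ge0$. For an observed prompt
$i\ge1$ with first token $y_1$, put $s_i=y_1\hat\theta_i$. The $i$th coordinate
of this condition is $1-\tanh s_i=\lambda s_i$, so $\lambda>0$ and $s_i>0$.
There are at least $n/2$ such prompts, so one of them has
$s_i\le\sqrt{2/n}\le1/2$. Hence $\lambda\ge(1-s_i)/s_i\ge\sqrt n/3$.

If $\hat\theta_0>0$, each token of prompt $0$ contributes at most $1$ to
coordinate $0$ of the gradient. Thus $\lambda\hat\theta_0\le\sqrt n/15$, and in
all cases $\hat\theta_0\le1/5$. For the response $y=(1,1)$,
\[
 \pi_{\ts}(y\mid0)=(1+e^{-2})^{-2}>0.77,\qquad
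 \pi_{\hat\theta}(y\mid0)\le(1+e^{-2/5})^{-2}<0.36 .
\]
So $\Cov_2(\pi_{\hat\theta})\ge0.77\rho_0$ with probability at least $1/2$,
which gives the claim. \qed

\end{document}
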